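# Admissible and proper Bayes minimax estimation of normal precisions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The precisions of $k\ge2$ normal populations are to be estimated under squared loss, each from at least five degrees of freedom. Tsukuma and Kubokawa (2009) gave a sufficient condition for minimaxity of hierarchical Bayes estimators whose second stage prior satisfies a monotonicity assumption. Under the same assumption, we obtain the necessary and sufficient condition, which is always strictly weaker than theirs, and determine exactly which of the minimax estimators are admissible. Explicit admissible minimax estimators follow for every $k\ge2$. We also construct proper priors whose posterior means are minimax and admissible. This is done for every $k\ge3$ when the degrees of freedom are equal or are all at least 12, and for arbitrary degrees of freedom when $k\ge9$. Any prior yielding a minimax estimator is shown to have infinite second moments.

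*Key words and phrases:* admissibility, Bessel function, chi-square identity, hierarchical prior, minimaxity, normal precision, proper Bayes estimator, simultaneous estimation.

## 1 Introduction

Once a standard minimax estimator is found to be inadmissible, one looks for an improvement which cannot be improved further. For normal means, Strawderman (1971) found proper Bayes minimax estimators in five or more dimensions, Brown (1971) gave integral tests for admissibility, and Stein (1981) related minimaxity to superharmonic functions. For gamma distributions, improved estimators were obtained from differential inequalities by Berger (1980), Ghosh and Parsian (1980) and DasGupta (1986). More recently, Li and Komaki (2026) determined when the Jeffreys predictive density in gamma models is admissible under Kullback–Leibler loss.

Let $s_i\sim\sigma_i^2\chi^2_{n_i}$, $i=1,\dots,k$, be independent, with $k\ge2$ and $n_i\ge5$. We estimate the vector $\eta$ of precisions $\eta_i=\sigma_i^{-2}$ under the loss

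$$L(\delta,\eta)=\|\delta-\eta\|^2, \tag{1.1}$$

and write $R(\delta,\eta)$ for the risk. The benchmark is the best usual estimator $\delta^{BU}$, with components $(n_i-4)/s_i$. It is minimax for the normalized loss $L(\delta,\eta)/R(\delta^{BU},\eta)$. As in Tsukuma and Kubokawa (2009), we therefore call $\delta$ *minimax* if $R(\delta,\eta)\le R(\delta^{BU},\eta)$ for all $\eta$. A *proper Bayes* estimator is the posterior mean under a probability distribution for $\eta$.

The closest earlier result is Theorem 3.1 of Tsukuma and Kubokawa (2009). It concerns a truncated first stage prior, mixed over its scale $\gamma$ by a density $\pi_2$ for which $\gamma\pi_2'(\gamma)/\pi_2(\gamma)$ is non-increasing. In terms of

$$b=2k+1+\lim_{\gamma\downarrow0}\gamma\pi_2'(\gamma)/\pi_2(\gamma), \tag{1.2}$$

it states that $b\le2(k-1)$ implies minimaxity. This excludes every proper prior, since propriety requires $b>2k$. Those authors left open the admissibility of their estimators and the existence of a proper Bayes minimax estimator, and we know of no later solution. We prove the following.

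1. In their class, minimaxity holds if and only if $b\le b^*$, where the constant $b^*$ of (3.3) always exceeds $2(k-1)$. If all $n_i=n$, then $b^*=2(k-1)n/(n-2)$.
2. A minimax estimator in that class is admissible if and only if $\int d\gamma/\{\gamma^4\pi_2(\gamma)\}$ diverges at both $0$ and $\infty$. In particular,
$$\delta_i=\frac{n_i-4}{s_i}+\frac{4(k-1)}{s_1+\dots+s_k},\qquad i=1,\dots,k, \tag{1.3}$$
is admissible and minimax.
3. An admissible, proper Bayes minimax estimator exists for $k\ge3$ if the $n_i$ are equal, or if $(k-2)(\min_in_i-4)>6+2/(k-1)$.

The earlier condition makes an unbiased estimator of the risk difference nonpositive at every sample point. To reach the exact constant we evaluate the risk itself. The third result also requires new priors, because for equal $n_i=n\ge2k$ the truncated class contains no proper Bayes minimax estimator.

In this problem propriety does not settle admissibility by the usual argument, since our estimators have infinite Bayes risk. The heavy tails responsible for this are unavoidable: every prior with a minimax posterior mean has infinite second moments. It also follows that no minimax estimator is proper Bayes for the normalized loss.

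Section 2 collects the risk identities. Section 3 gives the exact condition for minimaxity, Section 4 constructs the proper priors, and Section 5 treats admissibility.

## 2 Risk functions and generalized Bayes estimators

### 2.1 The risk difference

Put $x_i=s_i/2$, $a_i=(n_i-4)/2$, $T=\sum_ix_i$ and $\partial_i=\partial/\partial x_i$. Then $x_i$ is gamma with shape $a_i+2$ and rate $\eta_i$, and $\delta_i^{BU}=a_i/x_i$. The letter $C$ denotes finite constants. The chi-square identity is

$$E[\partial_if+(a_i+1)f/x_i]=\eta_iE[f], \tag{2.1}$$

for continuously differentiable $f$ such that $f$, $f/x_i$ and $\partial_if$ are integrable. As in Berger (1980) and Tsukuma and Kubokawa (2009), it gives

$$\Delta_g(\eta)\equiv R(\delta^{BU}+g,\eta)-R(\delta^{BU},\eta)=E\Big[\|g\|^2+2\sum_ig_i\Big(\frac{a_i}{x_i}-\eta_i\Big)\Big]=E[D_g], \tag{2.2}$$

where, with $z_i=x_ig_i$,

$$D_g=\sum_i\Big(g_i^2-\frac{2g_i}{x_i}-2\partial_ig_i\Big)=\sum_i\frac{z_i^2-2x_i\partial_iz_i}{x_i^2}. \tag{2.3}$$

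We use (2.3) only when $|g_i|\le C(1+x_i^{-1})$ and $|\partial_ig_i|\le C(1+x_i^{-2})$, so that all terms are integrable.

### 2.2 Representation of Bayes estimators

Write $dV=\prod_ix_i\,dx$ on $(0,\infty)^k$. Let $\mathcal C$ be the class of finite functions

$$q(x)=\prod_ix_i^{a_i}\int e^{-\eta^tx}\mu(d\eta), \tag{2.4}$$

where $\mu$ is a nonzero measure on $(0,\infty)^k$. Under the prior $\pi(d\eta)=\prod_i\{\Gamma(a_i+2)\eta_i^{-a_i-2}\}\mu(d\eta)$, the marginal measure of $x$ is $q\,dV$, and the posterior mean is

$$\delta_q=\delta^{BU}+g_q,\qquad g_q=-\nabla\log q.$$

Moreover,

$$\int d\pi=\int q\,dV,\qquad\int\eta_i^2\,d\pi=a_i(a_i+1)\int x_i^{-2}q\,dV. \tag{2.5}$$

We call $q\in\mathcal C$ *regular* if $g_q$ is bounded and $q\le C(1+T)^{-c}$ for some $c>2k$. By (2.5), $\delta_q$ is then proper Bayes.

## 3 Exact condition for minimaxity against the truncated prior

The prior of Tsukuma and Kubokawa (2009) is

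$$\pi_1(\eta|\gamma)\propto\prod_i\gamma^2(\eta_i-\gamma)^{a_i-1}\eta_i^{-a_i-2}I(\eta_i>\gamma),\qquad\gamma\sim\pi_2(\gamma). \tag{3.1}$$

Given $\gamma$, the $x_i$ are marginally independent gamma variables with shape 2 and rate $\gamma$. Hence $q=q(T)=\int_0^\infty\gamma^{2k}e^{-\gamma T}\pi_2(\gamma)d\gamma$. We keep their assumption:

**(A)** $\pi_2$ is positive and locally absolutely continuous on $(0,\infty)$, $q(T)<\infty$ for $T>0$, and $\xi(\gamma)=2k+1+\gamma\pi_2'(\gamma)/\pi_2(\gamma)$ is non-increasing.

Let $E^*$ denote posterior expectation over $\gamma$. Integration by parts gives

$$\delta_q=\delta^{BU}+\frac{\phi(T)}{T}\mathbf 1_k,\qquad\phi(T)=TE^*[\gamma]=E^*[\xi(\gamma)]. \tag{3.2}$$

There are no boundary terms, because the posterior density of $\log\gamma$ is log-concave. As $T\uparrow\infty$, the posterior decreases stochastically to the point mass at zero. Thus $\phi$ is positive and non-decreasing, with limit $b=\xi(0+)\in(0,\infty]$. Condition (3.4) of Tsukuma and Kubokawa (2009) reads $2k+1-b\ge3$.

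Define

$$b^*=\frac2k\inf_\eta\frac{E\big[T^{-2}\sum_{i\ne j}x_j/x_i\big]}{E[T^{-2}]}. \tag{3.3}$$

**Theorem 3.1** *Under (A), the estimator (3.2) is minimax if and only if $b\le b^*$. Furthermore,*

$$b^*\ge\frac4k\sum_{i<j}\Big\{\frac{n_in_j}{(n_i-2)(n_j-2)}\Big\}^{1/2}>2(k-1). \tag{3.4}$$

*If all $n_i=n$, then $b^*=2(k-1)n/(n-2)$.*

**Proof.** Let $\psi=\phi/T$ and $g=\psi(T)\mathbf 1_k$. Note that $0\le-\psi'\le\psi/T$. By (2.1),

$$E[\psi/x_i]=E[\eta_i\psi-\psi']/(a_i+1).$$

Put $\bar\eta=\sum_i\eta_i/(a_i+1)$ and $\kappa=\sum_ia_i/(a_i+1)$. For $b<\infty$, substitution into the first expectation in (2.2) yields

$$\Delta_g=E[k\psi^2-2\bar\eta\psi-2\kappa\psi']=E\Big[\frac{\phi}{T^2}(k\phi+2\kappa-2\bar\eta T)-\frac{2\kappa\phi'}T\Big]. \tag{3.5}$$

For the constant function $\phi\equiv b$, comparison of (3.5) with (2.3) shows that $\Delta_g=bA(\eta)$, where

$$A(\eta)=E\Big[\frac{kb+2\kappa-2\bar\eta T}{T^2}\Big]=E\Big[T^{-2}\Big(kb-2\sum_{i\ne j}\frac{x_j}{x_i}\Big)\Big].$$

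Thus $b\le b^*$ is equivalent to $A(\eta)\le0$ for all $\eta$.

Suppose that $b\le b^*$. The function $kb+2\kappa-2\bar\eta T$ changes sign once, from positive to negative, at some $t_0$. Since $0<\phi\le b$ and $\phi$ is non-decreasing, (3.5) gives

$$\Delta_g\le E\Big[\frac{\phi(T)}{T^2}(kb+2\kappa-2\bar\eta T)\Big]\le\phi(t_0)A(\eta)\le0 .$$

Conversely, suppose that $\delta_q$ is minimax. Rescaling the risk inequality at the parameter $\eta/c$, we get

$$E_\eta\big\|\delta^{BU}+\phi(cT)T^{-1}\mathbf 1_k-\eta\big\|^2\le R(\delta^{BU},\eta).$$

Let $c\to\infty$. Fatou's lemma shows that $b<\infty$ and $A(\eta)\le0$ for every $\eta$.

To prove (3.4), write $T^{-2}=\int_0^\infty te^{-tT}dt$. The sampling distribution reweighted by $T^{-2}$ is thus a mixture of the sampling distributions with parameters $\eta+t\mathbf 1_k$. Under each of these,

$$E[x_j/x_i]\,E[x_i/x_j]=\frac{n_in_j}{(n_i-2)(n_j-2)}.$$

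The arithmetic–geometric mean inequality now gives (3.4). Its first inequality is an equality for equal $n_i$, as is seen by taking equal $\eta_i$. ■

For $n=5$, for example, the permitted limit of $\phi$ is $5/3$ times the earlier bound.

**Corollary 3.1** *There is a proper prior (3.1) satisfying (A) with a minimax Bayes estimator if and only if $b^*>2k$. For equal $n_i=n$, this means $n<2k$. When $2k<b\le b^*$, one such estimator is $\delta^{BU}+b(1+T)^{-1}\mathbf 1_k$, for which $q\propto(1+T)^{-b}$ is regular.*

**Proof.** If $b\le2k$, then $\gamma\pi_2(\gamma)$ is non-increasing, so $\pi_2$ is not integrable at zero. If $2k<b\le b^*$, take $\pi_2(\gamma)\propto\gamma^{b-2k-1}e^{-\gamma}$. ■

## 4 Proper Bayes minimax estimators

We now leave the class (3.1) in order to remove the restriction $n<2k$.

**Theorem 4.1** *Let $k\ge3$. Assume either that $n_1=\dots=n_k$, or that*

$$(k-2)\big(\min_in_i-4\big)>6+\frac2{k-1}. \tag{4.1}$$

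*Then there is a proper prior whose Bayes estimator is minimax and admissible under (1.1).*

The smallest degrees of freedom allowed by (4.1) are as follows. For $k\ge9$ there is no restriction beyond $n_i\ge5$.

| $k$ | 3 | 4 | 5 | 6, 7, 8 | $\ge9$ |
|---|---|---|---|---|---|
| $\min_in_i$ | 12 | 8 | 7 | 6 | 5 |

### 4.1 A hierarchical prior with Bessel marginals

Let $a=\min_ia_i$ and

$$h(y)=\int_y^\infty(t^2-y^2)^ae^{-t}dt=y^ae^{-y}\int_0^\infty t^a(2+t/y)^ae^{-t}dt. \tag{4.2}$$

This is a multiple of $y^{a+1/2}K_{a+1/2}(y)$, where $K$ is the modified Bessel function of the second kind. It therefore satisfies $h''-2ah'/y=h$. For $b>2k$, consider

$$q(x)=\int_0^\infty\gamma^{b-1}e^{-\gamma}\prod_ih(\gamma x_i)\,d\gamma. \tag{4.3}$$

For $c>0$, the function $(1+c/y)^a=\exp\{a\int_0^\infty e^{-ty}(1-e^{-ct})t^{-1}dt\}$ is the Laplace transform of a measure on $[0,\infty)$. So is $y^{a-a_i}$. By (4.2), $y^{-a_i}h(y)$ is then the Laplace transform of a measure on $[1,\infty)$, and $q\in\mathcal C$. In the corresponding prior, $\gamma$ is gamma with shape $b-2k$, and the ratios $\eta_i/\gamma$ are independent variables on $[1,\infty)$.

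Write $\dot f=yf'(y)$, and put $\zeta=-\dot h/h$ and $r=\dot\zeta/\zeta-1$. The next lemma uses the known method of studying Bessel ratios through their Riccati equation; see Segura (2021) for related monotonicity results.

**Lemma 4.1** *We have $0<\zeta\le y$ and $a/(a+1+\zeta)<r<1$. Also, $r$ is decreasing and $\dot\zeta$ is increasing.*

**Proof.** From (4.2), $h$ decreases, $e^yh$ increases, and $\zeta=y-a+O(1/y)$ as $y\to\infty$. The differential equation for $h$ gives

$$\dot\zeta=\zeta^2+(2a+1)\zeta-y^2,\qquad r=\zeta+2a-y^2/\zeta .$$

Hence $r\to0$ as $y\to\infty$, and

$$\dot r=(1+r)\zeta-(1-r)y^2/\zeta=2r\zeta-(1-r)(2a-r).$$

If a smooth $f$ has $\dot f<0$ wherever $f\le0$, then either $f>0$ everywhere or $f$ is eventually below a negative constant. We apply this four times.

(i) Take $f=1-r$. Where $r\ge1$ we have $\dot r>0$. Since $f\to1$, it follows that $r<1$.

(ii) Take $f=r-r_0$ with $r_0=a/(a+1+\zeta)$. Then

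$$\dot f=2r\zeta-(1-r)(2a-r)+\frac{r_0(1+r)\zeta}{a+1+\zeta}.$$

For fixed $\zeta$ this is increasing in $r$ on $r\le r_0$. At $r=r_0$ it equals $-r_0(1+r_0)(a+1)/(a+1+\zeta)<0$. Since $f\to0$, we get $r>r_0$.

(iii) Take $f=-\dot r$. The quantity $\ddot r=2r\dot\zeta+\dot r(\zeta+y^2/\zeta+1-r)$ is positive where $\dot r\ge0$. Since $r$ is bounded, $\dot r<0$.

(iv) Take $f=\ddot\zeta=(2\zeta+2a+1)\dot\zeta-2y^2$. Where $f\le0$, the bounds $0<\dot\zeta<2\zeta$ give $\dot\zeta^2<2y^2$, and so $\dot f=(2\zeta+2a+1)f+2\dot\zeta^2-4y^2<0$. Since $\dot\zeta$ stays positive, $\ddot\zeta>0$. ■

**Proposition 4.1** *Let $b>2k$ and $P_0=b/\{2(k-1)\}$. The function (4.3) is regular, and $\delta_q$ is minimax if*

$$P_0\le1+\frac{ka}{k(a+1)+b+P_0}. \tag{4.4}$$

**Proof.** Fix $x$. Let $E^*$ and $\operatorname{Cov}$ refer to the density of $\gamma$ proportional to the integrand of (4.3). Put

$$Z_i=\zeta(\gamma x_i),\qquad Z=\gamma+\sum_iZ_i,\qquad z_i=-x_i\partial_i\log q=E^*[Z_i],\qquad Y_i=Z_i/z_i.$$

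Integration by parts gives $E^*[Z]=b$ and $E^*[\dot\zeta(\gamma x_i)]=\operatorname{Cov}(Z_i,Z)$. Thus $\sum_iz_i\le b$ and $0<z_i/x_i\le E^*[\gamma]\le b$. Together with $h(y)\le Ce^{-y/2}$, this proves regularity.

Differentiation gives $x_i\partial_iz_i=E^*[\dot\zeta(\gamma x_i)]-\operatorname{Cov}(Z_i,Z_i)$. By (2.3),

$$D_{g_q}=\sum_iG_i(z_i-2v_i),\qquad G_i=\frac{z_i}{x_i^2},\qquad v_i=\operatorname{Cov}(Y_i,Z-Z_i)\in[0,2].$$

Suppose that $x_i\le x_j$. By Lemma 4.1, $\zeta$ increases and $\zeta/y^2$ decreases, so $z_i\le z_j$ and $G_i\ge G_j$. The lemma also shows that $Z_j-Z_i$ and $Z_i/Z_j$ are non-decreasing in $\gamma$. Hence $Y_i-Y_j$, which has mean zero, changes sign at most once, from negative to positive. Its covariance with any non-decreasing function of $\gamma$ is therefore nonnegative. In particular,

$$v_i-v_j=\operatorname{Cov}(Y_i-Y_j,Z-Z_i)+\operatorname{Cov}(Y_j,Z_j-Z_i)\ge0 .$$

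The sequences $G_i$ and $z_i-2v_i$ are thus oppositely ordered, and Chebyshev's sum inequality gives

$$D_{g_q}\le\frac1k\Big(\sum_iG_i\Big)\Big(b-2\sum_iv_i\Big). \tag{4.5}$$

Let $P=k^{-1}\sum_i\operatorname{Cov}(Y_i,Z)$ and $Q=\sum_i\operatorname{Cov}(Y_i,Z_i)$. The same ordering shows that

$$k(P-Q)=\sum_i\operatorname{Cov}(Y_i,\gamma)+\sum_{i<j}\operatorname{Cov}(Y_i-Y_j,Z_j-Z_i)\ge0 .$$

Consequently,

$$\sum_iv_i=kP-Q\ge(k-1)P,\qquad\sum_iE^*[Y_iZ_i]=\sum_iz_i+Q\le b+P.$$

The weights $Y_i/k$ define a probability distribution for $(i,\gamma)$. Lemma 4.1 and Jensen's inequality yield

$$P=\frac1k\sum_iE^*\big[Y_i\{1+r(\gamma x_i)\}\big]\ge1+\frac1k\sum_iE^*\Big[\frac{aY_i}{a+1+Z_i}\Big]\ge1+\frac{ka}{k(a+1)+b+P}.$$

Comparison with (4.4) shows that $P\ge P_0$. Hence $2\sum_iv_i\ge b$, and (4.5) is nonpositive. ■

### 4.2 Three populations with moderate degrees of freedom

The remaining cases need a further construction. Here we add to $D_g$ a function with nonnegative expectation and show that the sum is negative.

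**Proposition 4.2** *Let $k=3$, $b=6.05$ and $S=1+T$. Assume either that $m=1$ and all $n_i\in[6,8]$, or that $m=2$ and all $n_i\in[8,11]$. Then*

$$q(x)=S^{-b}\Big(1+\frac{4b}m\,\frac{x_1x_2x_3}{S^3}\Big)^m \tag{4.6}$$

*is a regular member of $\mathcal C$, and $\delta_q$ is minimax.*

**Proof.** The function $q$ is a positive combination of the terms $(x_1x_2x_3)^jS^{-b-3j}$ with $0\le j\le m\le a_i$. Now $\prod_ix_i^{j-a_i}$ is the Laplace transform of a measure on $[0,\infty)^3$, and $S^{-b-3j}$ is that of a measure on $(0,\infty)^3$. Hence $q\in\mathcal C$.

Put $g=g_q$, $u_i=x_i/S$, $\nu=\sum_iu_i<1$, $w=u_1u_2u_3$, and

$$\lambda=\frac{4bw}{1+4bw/m},\qquad H=\sum_i\Big(\frac1{u_i}-3\Big),\qquad J=\sum_i\Big(\frac1{u_i}-3\Big)^2=H^2+12H+54-\frac{2\nu}w.$$

The arithmetic–harmonic mean inequality gives $\nu(H+9)\ge9$, so $H>0$. We have

$$z_i=(b+3\lambda)u_i-\lambda,\qquad x_i\partial_iu_i=u_i(1-u_i),\qquad x_i\partial_i\lambda=\lambda(1-\lambda/m)(1-3u_i).$$

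Since $\lambda\le4bu_i$, $g$ is bounded and $q$ is regular. From (2.3),

$$S^2D_g=3b^2-2b\lambda H-2(b+3\lambda)(H+6)+\{2\lambda+(1-2/m)\lambda^2\}J. \tag{4.7}$$

Let $(\alpha,\rho)=(4,\,7.2)$ if $m=1$, and $(\alpha,\rho)=(5.5,\,4.1)$ if $m=2$. It suffices to prove $E[D_g]\le0$ for all rates when the three gamma shapes equal $\alpha$. Indeed, a gamma variable of smaller shape is a gamma variable of shape $\alpha$ times an independent beta variable, and conditioning on the beta variables only changes the rates.

Assume then that all shapes equal $\alpha$. Put $W=\rho\lambda/S^2$ and $f_i=W(T-3x_i)$. Using $\sum_i(T-3x_i)=0$, we obtain

$$N\equiv\sum_i\Big\{\partial_if_i+\frac{\alpha-1}{x_i}f_i\Big\}=W\Big[\Big(\alpha-\frac\lambda m\Big)\{\nu(H+9)-9\}-6\Big]\le W(\alpha H-6).$$

By (2.1), $E[N]=\sum_{i<j}(\eta_i-\eta_j)E[W(x_j-x_i)]$. Each term is nonnegative, as is seen by interchanging $x_i$ and $x_j$: the weight $W$ is symmetric, and $e^{-\eta_ix_i-\eta_jx_j}-e^{-\eta_ix_j-\eta_jx_i}$ has the sign of $(\eta_i-\eta_j)(x_j-x_i)$. It remains to show that $D_g+N\le0$.

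Let $\theta=(3b-12-2H)/4$. From (4.7), $m\le2$ and $4b/\lambda=1/w+4b/m$,

$$\frac{S^2(D_g+N)}\lambda\le-\frac{4\nu-\theta}w+\frac{4b\theta}m+2H^2+(18-2b+\rho\alpha)H+72-6\rho. \tag{4.8}$$

Since $\nu\ge9/(H+9)\ge1-H/9$, we have $\theta=1.5375-H/2\le1.6\nu$. Schur's inequality $\nu^3+9w\ge4\nu\sum_{i<j}u_iu_j$ therefore gives

$$\frac{4\nu-\theta}w\ge F(\nu),\qquad F(t)=\frac{\{4t(H+9)-9\}(4t-\theta)}{t^3}.$$

On $[\nu,1]$,

$$\frac{tF'(t)}{F(t)}=\frac{4t(H+9)}{4t(H+9)-9}+\frac{4t}{4t-\theta}-3\le\frac43+\frac53-3=0 .$$

Thus $F(\nu)\ge F(1)=(4H+27)(4-\theta)$. With $M=27+4b/m$, the right side of (4.8) is then at most

$$\{(3b-12)M/4-36-6\rho\}+\{b-10+\rho\alpha-M/2\}H.$$

This equals $-0.48-0.75H$ for $m=1$, and $-0.48375-0.95H$ for $m=2$. ■

**Proof of Theorem 4.1.** Condition (4.1) says exactly that (4.4) holds strictly at $b=2k$. It then holds for some $b>2k$, and Proposition 4.1 applies.

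Now let all $n_i=n$. Corollary 3.1 covers $n<2k$. Condition (4.1) covers $k\ge4$ with $n\ge8$, and $k=3$ with $n\ge12$. Only $k=3$ with $6\le n\le11$ remains, and this is covered by Proposition 4.2.

In every case $q$ is regular. Hence $\delta_q$ is proper Bayes, and it is admissible by Corollary 5.1 below. ■

Theorem 4.1 does not decide whether a proper Bayes minimax estimator exists for $k=2$. For $3\le k\le8$ and unequal $n_i$ violating (4.1), we obtain one only in the cases of Corollary 3.1 and Proposition 4.2.

## 5 Admissibility

### 5.1 A Bayes inequality

We use the limiting method of Blyth (1951); see also Brown and Hwang (1982). To cope with infinite Bayes risk, we damp the prior by the factor $\prod_i\eta_i^{-\varepsilon}$. The one-sample case is included in the lemma for use in Section 5.3.

**Lemma 5.1** *Let $p\in\mathcal C$ be regular. Let $g$ be continuous with $\|g\|\le C(1+1/T)$ if $k\ge2$, and let $g=0$ if $k=1$. Suppose that a measurable $\tilde g$ and a constant $C_0\ge0$ satisfy $R(\delta^{BU}+\tilde g,\eta)\le R(\delta^{BU}+g,\eta)+C_0$ for all $\eta$. Then*

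$$\int\|\tilde g-g_p\|^2p\,dV\le\int\big(\|g-g_p\|^2+C_0\big)p\,dV. \tag{5.1}$$

**Proof.** Products and quotients of vectors are taken coordinatewise. For small $\varepsilon>0$, let $B_i\sim\mathrm{Beta}(a_i,\varepsilon)$ be independent, and put

$$\bar p_\varepsilon(y)=p(y)\prod_iy_i^\varepsilon,\qquad p_\varepsilon(x)=E_B[\bar p_\varepsilon(x/B)].$$

The substitution $B_i=1/(1+t)$ gives

$$E_B\big[(x_i/B_i)^{a_i+\varepsilon}e^{-\eta_ix_i/B_i}\big]=\frac{\Gamma(a_i+\varepsilon)}{\Gamma(a_i)}\eta_i^{-\varepsilon}x_i^{a_i}e^{-\eta_ix_i}.$$

Thus $p_\varepsilon\in\mathcal C$. Dominated convergence in (2.4) shows that $p_\varepsilon\to p$ and $g_{p_\varepsilon}\to g_p$ pointwise as $\varepsilon\downarrow0$. By regularity and the substitution $x=By$,

$$\int p_\varepsilon\,dV\to\int p\,dV,\qquad\int x_i^{-2}p_\varepsilon\,dV\le\int y_i^{-2}\bar p_\varepsilon\,dV=O(1/\varepsilon). \tag{5.2}$$

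By (2.5), the prior of $p_\varepsilon$ has finite mass and finite second moments. Integrate the risk inequality against it and subtract the finite Bayes risk. This gives (5.1) with $p_\varepsilon$ in place of $p$.

Fatou's lemma handles the left side as $\varepsilon\downarrow0$. For the right side, note that

$$-\partial_ip_\varepsilon(x)=E_B\Big[\bar p_\varepsilon(x/B)\Big\{\frac{g_{p,i}(x/B)}{B_i}-\frac\varepsilon{x_i}\Big\}\Big].$$

With $\Pi=\prod_jB_j$, Jensen's inequality and the substitution $x=By$ give

$$\int\|g-g_{p_\varepsilon}\|^2p_\varepsilon\,dV\le E_B\int\sum_i\Big\{\Pi g_i(By)-\frac\Pi{B_i}g_{p,i}(y)+\frac{\varepsilon\Pi}{B_iy_i}\Big\}^2\bar p_\varepsilon(y)\,dV(y).$$

By (5.2), the last term in braces has squared $L^2$ norm $O(\varepsilon)$. The first two terms are bounded by $C\{1+1/T(y)\}$, because $T(By)\ge\Pi\,T(y)$; for $k=1$ they are bounded by $C$. Since $B\to\mathbf 1_k$ in probability, dominated convergence shows that the right side tends to $\int\|g-g_p\|^2p\,dV$. ■

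Taking $p=q$, $g=g_q$ and $C_0=0$ forces $\tilde g=g_q$ almost everywhere. This proves the following.

**Corollary 5.1** *If $q\in\mathcal C$ is regular, then $\delta_q$ is admissible.*

### 5.2 Exact condition for the truncated prior

The next criterion is of the type introduced by Karlin (1958) and Brown (1971).

**Theorem 5.1** *Assume (A) and $b<\infty$. The estimator (3.2) is admissible if and only if*

$$\int_0^1\frac{d\gamma}{\gamma^4\pi_2(\gamma)}=\int_1^\infty\frac{d\gamma}{\gamma^4\pi_2(\gamma)}=\infty. \tag{5.3}$$

*Consequently, under (A), it is admissible and minimax if and only if $b\le b^*$ and (5.3) holds.*

**Proof.** Write $g=\psi\mathbf 1_k$, where $\psi=E^*[\gamma]\le b/T$.

*Sufficiency.* Let $f$ be the posterior density of $\gamma$, and put

$$\tau(\gamma)=\frac1{f(\gamma)}\int_\gamma^\infty(t-\psi)f(t)dt=\frac1{f(\gamma)}\int_0^\gamma(\psi-t)f(t)dt\ge0 .$$

We claim that

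$$\tau(\gamma)\le C\gamma^2\{1+(\gamma T)^{-3/2}\}. \tag{5.4}$$

By (A), $f(v\gamma)/f(\gamma)\le v^{\xi(\gamma)-1}e^{-(v-1)\gamma T}$ for all $v>0$. The first expression for $\tau$ is therefore at most $\gamma^2\int_1^\infty v^{\xi(\gamma)}e^{-(v-1)\gamma T}dv$. Since $\xi\le b$, this proves (5.4) when $\gamma T\ge1$ or $\xi(\gamma)\le1/2$. In the remaining case, the second expression is at most $e\psi\gamma\int_0^1v^{-1/2}dv\le2eb\gamma/T$, and (5.4) holds again.

Let $\Lambda(\gamma)=\int_1^\gamma dt/\{t^4\pi_2(t)\}$ and $\chi_j=(1-|\Lambda|/j)_+$. By (5.3), $\chi_j$ has compact support in $(0,\infty)$. Hence $p_j=qE^*[\chi_j^2]$, which corresponds to the second stage prior $\chi_j^2\pi_2$, is regular. Integration by parts gives $\operatorname{Cov}(\gamma,\chi_j^2)=2E^*[\tau\chi_j\chi_j']$. By the Cauchy–Schwarz inequality,

$$\|g-g_{p_j}\|^2p_j=kq\,\frac{\operatorname{Cov}(\gamma,\chi_j^2)^2}{E^*[\chi_j^2]}\le4kq\,E^*[\tau^2(\chi_j')^2].$$

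Given $\gamma$, the variable $\gamma T$ is marginally gamma with shape $2k\ge4$, so $E[(\gamma T)^{-3}\mid\gamma]$ is a finite constant. From (5.4),

$$\int\|g-g_{p_j}\|^2p_j\,dV\le C\int\gamma^4(\chi_j')^2\pi_2\,d\gamma=2C/j.$$

If $\delta^{BU}+\tilde g$ is as good as $\delta_q$, Lemma 5.1 and the triangle inequality give $\int\|\tilde g-g\|^2p_j\,dV\le8C/j$. Since $p_j\ge p_1>0$, we conclude that $\tilde g=g$ almost everywhere.

*Necessity.* Put $\omega(T)=T^{1-2k}/q(T)$ and $I=[1/T,2/T]$. Since $q(T)\ge e^{-2}T^{4-2k}\int_I\gamma^4\pi_2\,d\gamma$, the Cauchy–Schwarz inequality gives

$$\omega(T)\le\frac{e^2}T\int_I\frac{d\gamma}{\gamma^4\pi_2(\gamma)}.$$

If (5.3) fails, then by Fubini's theorem $\omega$ is integrable at infinity or at zero. Accordingly, let $\Omega(T)=-\int_T^\infty\omega$ or $\Omega(T)=\int_0^T\omega$, and put $v=-\omega/\Omega\ne0$. The function $T\omega'/\omega=1-2k+\phi$ is bounded, so $|v|\le C/T$. Also $v'=(1-2k+\phi)v/T+v^2$. For $\tilde g=g+v(T)x/T$, formula (2.3) gives

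$$D_{\tilde g}-D_g=v^2\frac{\|x\|^2}{T^2}+2(1-2k+\phi)\frac vT-2v'=v^2\Big(\frac{\|x\|^2}{T^2}-2\Big)<0 .$$

Hence $\delta_q$ is inadmissible. ■

Theorem 5.1 settles the two main examples of Tsukuma and Kubokawa (2009).

[1] For $\pi_2(\gamma)=\gamma^{-c-3}$ with $0\le c<2(k-1)$, the estimator is admissible exactly when $c=0$, which gives (1.3). In particular, their empirical Bayes estimator, the case $c=k-1$, is inadmissible.

[2] For $\pi_2(\gamma)=\gamma^{-3}(1+\gamma)^{-c}$, the estimator is admissible and minimax for every $c\ge0$.

### 5.3 Necessity of heavy tails

**Proposition 5.1** *If $q\in\mathcal C$ and $\delta_q$ is minimax, then the corresponding prior satisfies $\int\eta_i^2\,d\pi=\infty$ for every $i$.*

**Proof.** Suppose that $\int\eta_1^2d\pi<\infty$. Fix $\eta_2=\dots=\eta_k=1$, and let $\bar q(x_1)$, $\ell(x_1)$ and $\bar g(x_1)$ be the expectations of $q$, $\log q$ and $g_{q,1}$ over $x_2,\dots,x_k$. Their joint density is at most $C\prod_{j\ge2}x_j$, so (2.5) gives

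$$\int_0^\infty\bar q(y)\,dy/y<\infty. \tag{5.5}$$

Restricting $\mu$ in (2.4) to a compact set shows that $a_1\log y-C(1+y)\le\ell(y)\le\bar q(y)$. Since the risk is finite, Fubini's theorem shows that $\ell$ is locally absolutely continuous with $\ell'=-\bar g$.

By minimaxity and Jensen's inequality, the one-sample risk of $a_1/x_1+\bar g(x_1)$ exceeds that of $a_1/x_1$ by at most $C_0=\sum_{j\ge2}1/(a_j+1)$. Lemma 5.1 with $k=1$ and $p(y)=e^{-ty}$ yields

$$\int_0^\infty(\bar g^2-2t\bar g)\,ye^{-ty}dy\le C_0/t^2,\qquad t>0.$$

Let $U$ be standard exponential. For $c\ge1$,

$$E[\ell(U/c)]-E[\ell(U)]=\int_1^c\!\int_0^\infty\bar g(y)\,ye^{-ty}dy\,dt\ge-\int_1^\infty\frac{C_0}{2t^3}dt=-\frac{C_0}4 .$$

By Jensen's inequality, $E[\bar q(U/c)]$ is therefore bounded away from zero. But $E[\bar q(U/c)]=\int\{\bar q(y)/y\}\,cye^{-cy}dy$ tends to zero as $c\to\infty$, by (5.5) and dominated convergence. This is a contradiction. ■

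Under the normalized loss, the Bayes estimator for a probability measure $\tilde\pi$ is the posterior mean for $\pi(d\eta)=\tilde\pi(d\eta)/R(\delta^{BU},\eta)$. Since $R(\delta^{BU},\eta)=\sum_i\eta_i^2/(a_i+1)$, this $\pi$ has finite second moments, and the estimator cannot be minimax. Thus the loss (1.1) in Theorem 4.1 cannot be replaced by the normalized loss.
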